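# A Worst-Case Example for the Premultiplier Network Simplex Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst case of Orlin's premultiplier method, the polynomial time primal network simplex algorithm that Aggarwal, Kaplan, Orlin, and Tarjan implemented with dynamic trees. Let $\kappa=\min\{\log(nC),m\}$. We show that the method performs $O(nm\kappa)$ pivots, which removes a factor of $\log n$ from its strongly polynomial bound. For $n\le m\le n^2$ and $C\ge n^2$, we construct networks and starting trees on which it performs $\Omega(nm\kappa/\log\kappa)$ pivots, however it chooses among the admissible arcs. If parallel arcs are allowed and $m/n\ge\kappa^{\Omega(1)}$, the lower bound rises to the optimal $\Omega(nm\kappa)$. In that range, the implementation with current-arc scanning and the usual path-exposing dynamic trees takes $\Theta(nm\kappa\log n)$ time in the worst case.

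**Keywords:** Network flows, simplex algorithm, premultipliers, lower bounds, dynamic trees.

## 1 Introduction

The network simplex algorithm is a standard method for the minimum cost flow problem. Let $G=(N,A)$ be a connected network with $n$ nodes and $m$ arcs, with costs and capacities on the arcs and supplies at the nodes. We write $C$ for the largest absolute cost if the costs are integers, and put $C=\infty$ otherwise.

Zadeh [12] showed that the usual pivot rule can take exponentially many pivots. The first polynomial primal rule was the *premultiplier method* of Orlin [6]. It runs in $O(\min\{\log(nC),m\log n\})$ scaling phases of $O(nm)$ pivots each. Aggarwal, Kaplan, Orlin, and Tarjan [1], and Tarjan [10], implemented a phase in $O(nm\log n)$ time. In this paper we ask how far these bounds can be improved by a sharper analysis, or by a better choice among the arcs that the method allows to enter.

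Put $\kappa=\min\{\log(nC),m\}$. We first show that the method performs only $O(nm\kappa)$ pivots, so that its strongly polynomial running time drops from $O(nm^2\log^2 n)$ to $O(nm^2\log n)$. Our main result is that little more can be gained. For $n\le m\le n^2$ and $C\ge n^2$, we give a network and a starting tree from which *every* execution performs
$$\Omega\!\left(\frac{nm\kappa}{1+\log\kappa/\log(2m/n)}\right)$$
pivots. This network has parallel arcs; without them we obtain $\Omega(nm\kappa/\log\kappa)$.

Thus, with parallel arcs and any fixed $\eta>0$, the worst case is $\Theta(nm\kappa)$ pivots when $m\ge n^{1+\eta}$. For polynomially bounded costs, $m\ge n\log^\eta n$ suffices. In these ranges the logarithmic time per pivot is also attained, if arcs are scanned in list order and the dynamic trees expose the path of each pivot cycle.

The closest earlier result is that of Radzik and Goldberg [7], who sharpened the bound for minimum-mean cycle canceling to $O(nm^2)$ iterations and showed it to be tight. Zadeh [13] gave maximum flow examples whose difficulty survives tie-breaking. The network simplex lower bounds of Disser and Skutella [4] and of Cornelissen and Manthey [3] concern Dantzig's rule. We know of no earlier example showing that the premultiplier method needs $\Omega(nm)$ pivots in even one phase. Our bounds concern this method only: for polynomially bounded data, the problem itself can be solved in almost linear time by other means [2].

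Our construction borrows two devices. The counters of Section 4 generalize the binary gadget of Disser and Skutella [4], a descendant of the networks in [12], to an arbitrary even radix. Repeatedly filling and emptying a large set of arcs is also a familiar device; see [3], [7], and [13]. The new difficulty is that a long phase needs many tree arcs of nonzero reduced cost, and each phase reduces all those it inherits to zero. We rebuild them in every phase on a ring of counters, using only one new arc of large cost per phase. We control the entering arcs through the moments at which nodes are scanned.

The paper is organized as follows. Section 2 describes the method, and Section 3 proves the upper bound. Sections 4 and 5 construct the network. Section 6 counts the pivots on it, and Section 7 counts the work of the dynamic trees. Section 8 concludes.

## 2 The Premultiplier Method

The method maintains a feasible spanning tree flow, a root for the tree, and node numbers $\pi$. As in [1] and [6], tree flows are assumed nondegenerate, so each tree arc is residual in both directions. We call
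$$-c^\pi_{uv}=\pi(u)-\pi(v)-c_{uv}$$
the *slope* of the residual arc $(u,v)$. The numbers $\pi$ are *premultipliers* if every tree arc, directed toward the root, has nonnegative slope. A node is *eligible* if all arcs on its path to the root have slope zero.

The method starts from a given rooted tree and its simplex multipliers, with multiplier zero at the root. It executes phases until the flow is optimal. At the start of a phase, $\epsilon$ is set to the largest slope of a residual arc, $\delta$ to $\epsilon/4$, and $N^*$ to $N$. A node $v$ is *awake* if $v\in N^*$ or $\pi(v)$ is a multiple of $\delta$. A residual nontree arc is *admissible* if its tail is eligible and awake and its slope is at least $\delta$. A phase repeats the following operations.

- **Pivot.** If an admissible arc exists, pivot on one. The new root is the tail of the leaving arc, oriented along the pivot cycle. As usual, the entering arc may itself be the leaving arc.
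- **Relabel.** Otherwise, delete the eligible nodes from $N^*$. If $N^*$ is now empty, end the phase. If not, raise $\pi$ on all eligible nodes by the least positive amount that makes another node eligible or brings some raised $\pi(v)$ to a multiple of $\delta$.

An *execution* is any run of this procedure, with arbitrary choices among the admissible arcs. Note that every arc of a pivot cycle has nonnegative slope.

The implementation in [1] finds admissible arcs with a current-arc pointer at each node. The pointer is reset at the start of a phase and whenever the node is raised to a multiple of $\delta$. An arc that the pointer has passed cannot become admissible until its tail is raised, because $\pi$ never decreases and the reversal of a leaving arc has slope at most zero. So this implementation produces an execution in our sense.

We use the following results of Orlin [6], which are reviewed in [1].

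**Theorem 1** *The numbers $\pi$ remain premultipliers. Throughout a phase, all residual arcs have slope at most $\epsilon$, and each premultiplier rises by $O(n\epsilon)$ in total. The value of $\epsilon$ is at least halved from one phase to the next, and there are $O(\min\{\log(nC),m\log n\})$ phases.*

## 3 An improved bound on the number of pivots

Let $\epsilon_j$ be the value of $\epsilon$ in phase $j\ge1$, and let $\rho_j$ be the largest total rise of a premultiplier in that phase.

**Lemma 1** *Phase $j$ has $O(m(1+\rho_j/\epsilon_j))$ pivots, relabels, pointer resets, and arc scans.*

**Proof:** Suppose that an arc enters as $(u,v)$ and enters again later in the phase. Either it next enters as $(v,u)$, or it has left the tree in the direction $(v,u)$ in between. In both cases the slope of $(u,v)$ has fallen from at least $\delta$ to at most zero, so $\pi(v)$ has risen by at least $\delta$. Each arc therefore enters at most $1+2\rho_j/\delta$ times.

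Each pointer is reset $O(1+\rho_j/\delta)$ times, which also bounds the arc scans. Every relabel but the last resets a pointer or reduces the slope of a tree arc to zero. The latter happens at most once for each initial tree arc and once for each pivot. □

Let $x^*$ be an optimal flow with optimal multipliers $\pi^*$, and put $c^*=c^{\pi^*}$. Set $\epsilon_0=\epsilon_1$ and
$$D_j=\sum\{\,|c^*_e| : e\in A,\ |c^*_e|\le n\epsilon_j\,\}.$$

**Lemma 2** $\rho_j\le 2D_{j-1}$.

**Proof:** We begin with the arc-fixing argument of [9] and [5]. Let $e$ be a tree arc at some moment of phase $j$, and let $x$ be the flow at that moment. If $c^*_e\neq0$, then $x^*_e$ is at a bound and $x_e$ is not. So $e$ lies on a cycle in a conformal decomposition of $x^*-x$. This cycle is residual for $x$, and thus costs at least $-n\epsilon_j$. Its reversal is residual for $x^*$, so all its arcs have $c^*\le0$. Hence $|c^*_e|\le n\epsilon_j$.

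Put $p=\pi-\pi^*$. If $v$ is eligible, the tree path from any node $u$ to $v$ has nonnegative total slope. This total is $p(u)-p(v)$ minus the $c^*$-cost of the path, so
$$p(v)-p(u)\le D_j\quad\text{for all }u. \tag{1}$$
Premultipliers never decrease, and $p(v)$ rises only while $v$ is eligible. Therefore (1) persists to the end of the phase. Every node is eligible at some moment of the phase, so (1) holds for all $u$ and $v$ at its end. The same argument gives the bound $D_0$ at the start of phase 1, when all nodes are eligible.

A node $z$ deleted from $N^*$ by the last relabel of phase $j$ is not raised in that phase. For any $v$, the difference $p(v)-p(z)$ starts at no less than $-D_{j-1}$ and ends at no more than $D_j\le D_{j-1}$. □

**Theorem 2** *Every execution performs $O(nm\kappa)$ pivots. The dynamic tree implementation runs in $O(nm\kappa\log n)$ time.*

**Proof:** Theorem 1 and Lemma 1 bound the number of operations by $O(nm\log(nC))$. For the other bound, Theorem 1 and Lemma 2 show that $\sum_j\rho_j/\epsilon_j$ is at most a constant times
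$$\sum_j\min\{n,\,D_{j-1}/\epsilon_j\}\ \le\ \sum_{e\in A}\ \sum_{j:\,|c^*_e|\le n\epsilon_{j-1}}\min\{n,\,|c^*_e|/\epsilon_j\}.$$
For a fixed arc, the inner sum runs over an interval $1\le j\le J$. Its last term is at most $n$. For $j<J$ we have $|c^*_e|/\epsilon_j\le n\epsilon_{J-1}/\epsilon_j\le n2^{j-J+1}$. The inner sum is thus at most $3n$.

By Lemma 1, the number of operations is $O(m\cdot m\log n+m\cdot nm)=O(nm^2)$. The implementation of [1] and [10] spends $O(\log n)$ amortized time on each. □

## 4 The counter networks

This section concerns flows only; costs are added in Section 5.

A *block* is a network with an *entry* $s$ and an *exit* $t$. A *split* of a block consists of a flow and a spanning forest with two trees, the *entry side* containing $s$ and the *exit side* containing $t$. The forest arcs must lie strictly between their bounds, and all other arcs at a bound. A *candidate* is a residual arc from the entry side to the exit side.

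A *step* adds a candidate to the forest, sends flow from $s$ to $t$ along the resulting tree until an arc reaches a bound, and deletes that arc. We require the deleted arc to be unique. The amount sent is the *length* of the step. A *script* is a sequence of consecutive steps. Undoing the steps in the opposite order gives the *reverse script*, which is a script from $t$ to $s$.

A *bundle* is a set of parallel arcs of equal capacity. Two candidates in one bundle are interchangeable, so a script need only name the bundle from which each step takes its candidate.

Fix an even radix $r$. The counter $Q_0$ is a bundle of $M$ arcs of capacity $\omega$ from $s$ to $t$. Its script fills them one at a time.

Suppose that $Q_{k-1}$ has entry $a$, exit $b$, and a script of total length $F$. Choose positive integers $\alpha_k$ and $\beta_k$. We obtain $Q_k$ by adding a new entry $s$, a new exit $t$, and four bundles $sa$, $sb$, $at$, $bt$, said to be of *level* $k$. Each has $r/2$ arcs of capacity $F+\alpha_k+\beta_k$. Initially, one arc of $sa$ is in the forest with flow $\alpha_k$, one arc of $bt$ is in the forest with flow $\beta_k$, and the other new arcs are empty. The script begins as follows.

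- **Pass.** Run the script of $Q_{k-1}$. The two new forest arcs now carry $F+\alpha_k$ and $F+\beta_k$.
- **Turn, first step.** Add an arc of $sb$ and send $\alpha_k$ units along $s,b,t$. The forest arc of $bt$ fills and leaves.
- **Turn, second step.** Add an arc of $at$ and send $\beta_k$ units along $s,a,t$. The forest arc of $sa$ fills and leaves.

The forest now contains an arc of $sb$ with flow $\alpha_k$ and an arc of $at$ with flow $\beta_k$. We continue with $a$ and $b$ exchanged, using the reverse script of $Q_{k-1}$ for the next pass. The whole script has $r$ passes separated by $r-1$ turns.

Thus $Q_k$ has $2k+2$ nodes and $4k+1$ bundles. Its script consists of $r^k$ *bursts*, which alternately fill and empty $Q_0$ in $M$ steps, with one turn between consecutive bursts. When $r=2$, the turn after burst $i$ has level greater than $l$ exactly when $2^l$ divides $i$.

**Lemma 3** *Let $r=2$. Order the bundles by increasing level, and within a level put $sa$ and $sb$ before $at$ and $bt$. Every step of the script of $Q_k$, and of its reverse, uses the first bundle that contains a candidate. At the end of either script there is no candidate.*

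**Proof:** The case $k=0$ is clear. For $k>0$, the claim about steps within a pass follows by induction, and so does the absence of candidates in $Q_{k-1}$ at the end of a pass.

At the first step of the turn, the candidates are $sb$ and $at$, and $sb$ is used. At the second step, the exit side is $\{t\}$ and $at$ is the only candidate. At the end of the script, the arcs of level $k$ between the two sides are $sa$ and $bt$, which are full.

In the reversed turn, the first candidates are the reversals of $sa$ and $bt$, and the former is used. Then $t$ is alone on its side, and the reversal of $bt$ is the only candidate. At the end, the arcs of level $k$ between the two sides are $sb$ and $at$, which are empty. □

## 5 The ring network

The parameters are integers $K,M\ge1$, a power of four $R\ge4$, an even radix $r$, and a depth $d$ with $r^d\ge K+2$. Put
$$\Lambda=6R(M+2),\qquad \tau_j=(j-1)\Lambda,\qquad U=(K+1)\Lambda,\qquad w=1+4+16+\dots+4R.$$
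Note that $w<\Lambda/2$. The network is a ring of blocks, the exit of each being the entry of the next, in the cyclic order
$$\underbrace{Z,\ L_{6R},\dots,L_1,\ X}_{\text{first half}},\quad \underbrace{P_w,\dots,P_1,\ L'_{6R},\dots,L'_1,\ X'}_{\text{second half}}.$$

**The schedule.** All blocks run their scripts simultaneously, at one unit of flow per unit of time. An *event* of a block is a moment at which it is at a split. The interval $[\tau_j,\tau_{j+1})$ is *lap* $j$. The first half is *current* in odd laps, and the second in even laps.

- The *gates* $X$ and $X'$ consist of parallel arcs $e_j$ of capacity $2\Lambda$, for $-1\le j\le K$. The odd indices belong to $X$ and the even ones to $X'$. The arc $e_j$ enters at time $\tau_j$ and is full at time $\tau_{j+2}$. These arcs will have different costs, so we do not regard a gate as a bundle.

- The *oscillator* $Z$ is a counter of radix 2 and depth $\lceil\log_2(R(K+2))\rceil$, with $M$ innermost arcs. We take $\omega=\alpha_k=3$. We take $\beta_k=3$ for $k\le\log_2R$, and $\beta_k=3\Lambda/2+3$ otherwise. Its script starts at time $\tau_{-1}+1$. In each odd lap $j$ it therefore starts $R$ bursts and $R$ turns, with events at the times $\tau_j+3i+1$ for $0\le i<R(M+2)$. It has no events in even laps.

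- The *links* $L_i$ and $L'_i$ are counters of radix $r$ and depth $d$, with one innermost arc and all steps of length $2\Lambda$. Let $\theta_1<\dots<\theta_{6R}$ be the numbers $3i+2$ and $3i+3$ for which $0\le i<R(M+2)$ and $i\bmod(M+2)\in\{M-1,M,M+1\}$. The script of $L_i$ starts at time $\tau_{-1}+\theta_i$, and that of $L'_i$ at time $\tau_0+\theta_i$.

- The *primer* $P_i$ is a bundle of two arcs of capacity $U$, filled one after the other. The first becomes full at time $-w+i-1$.

We use only the times from $-w$ to $\tau_{K+1}$. All scripts cover this interval, and the events in it occur at distinct integers. First come the events of $P_1,\dots,P_w$. Each lap $j\ge1$ then has the event of its gate, followed by those of the $6R$ links of the current half in increasing order of index. In an odd lap, the events of $Z$ are interleaved with those of the links. No other event interrupts a burst, and exactly two link events follow the last event of each burst and each event of a turn.

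At an event, one block is at a split, and we call it *open*. Every other block has a spanning tree. Together these form a spanning tree of the ring. Pivoting on the scheduled candidate sends flow around the ring until the next event, with a unique leaving arc. The new root lies on the entry side of the block that then opens.

The starting flow and tree are those at time $-w$, and the starting root is the entry of $P_1$. We define the supplies so that this flow is feasible.

Every scheduled tree flow is integral and nondegenerate. To make all other tree flows nondegenerate too, one may double the capacities and supplies and apply the usual perturbation, which changes each tree flow by less than 1. This changes none of the scheduled leaving arcs, so we ignore it below.

**Ports and labels.** We attach each bundle to its two end nodes through two new nodes, its *ports*. A port is joined to its end node by a *connector* of capacity $2U$ with starting flow $U$. Connectors stay in the tree throughout the schedule, so they do not affect the scripts.

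Number the bundles of a link $1,\dots,4d+1$, in the same way in all links. Continue the numbering through the bundles of $Z$, in the order of Lemma 3, and let $h$ be the last number used. The two ports of each of these bundles receive its number as their *label* $\varphi$.

In lap $j$, for $1\le j\le K$, all links of the current half take their candidates from bundles with the same number. Call it $\lambda_j$, and put $\lambda_{-1}=\lambda_0=0$. In a gate, the arcs $e_j$ with equal $\lambda_j$ share a tail port labeled $\lambda_j$, and all arcs share one head port. Every node not yet labeled receives label 0.

**Costs.** Put $\delta_j=4^{K+1-j}h$ for $0\le j\le K$, so that $\delta_j\ge4h$. Define
$$g_{-1}=g_0=2R\delta_0,\qquad g_j=2R\delta_j+\lambda_{j-1}-\lambda_j\quad(1\le j\le K).$$
Then $g_j>g_{j+2}$, and the numbers $\Gamma_j=g_j+g_{j-1}$ satisfy
$$\Gamma_0=4R\delta_0,\qquad |\Gamma_j-10R\delta_j|\le h\quad(1\le j\le K). \tag{2}$$
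The *base cost* $\bar c$ is $-g_j$ on $e_j$ and zero on all other arcs. The actual costs are
$$c_{uv}=\bar c_{uv}-\varphi(u)+\varphi(v).$$

Call $y(v)=\pi(v)+\varphi(v)$ the *height* of $v$. The slope of $(u,v)$ is $y(u)-y(v)-\bar c_{uv}$. A node $v\notin N^*$ is awake exactly when
$$y(v)\equiv\varphi(v)\pmod\delta. \tag{3}$$
Thus the labels do not change the cost of any cycle, but they fix the order in which nodes of equal height wake up.

## 6 The premultiplier method on the ring

We show that every execution follows the schedule. A *token* is a tree arc of positive slope, directed toward the root. A block is *flat* if it holds no token. A state is *regular* if it satisfies the following conditions.

- The flow and the tree are those of an event, and the root is on the entry side of the open block.
- The open block holds no token, and none of its residual arcs from the exit side to the entry side has positive slope.
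- Every other block holds at most one token, namely the arc that entered at its latest event.

The starting state is regular. In a regular state, all tokens lie on the tree path around the ring and point forward. The *nearest* token is the first one met in walking backward around the ring from the open block. The eligible nodes are those between the nearest token and the split.

A relabel by an amount $z$ therefore adds $z$ to the slope of every candidate and subtracts $z$ from the nearest token. It preserves regularity. The slopes of a candidate and of all tokens sum to minus the cost of the candidate's cycle. Hence, in lap $j$,
$$\text{slope of the scheduled candidate}+\text{total slope of the tokens}=\Gamma_j. \tag{4}$$
For $j=0$, this applies to the events of the primers.

**Lemma 4** *In a regular state, every admissible arc is a candidate of the open block. Every other residual arc has slope at most that of the largest token, or at most zero if there is no token. The scheduled pivot leads to a regular state if the next event belongs to another block that is flat, or if the entering arc itself leaves.*

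**Proof:** Consider a block that is neither open nor a gate. Its slopes are differences of heights. If it is flat, all its nodes have the same height. Otherwise there are two heights, which differ by the slope of its token. The higher nodes lie behind the token, so they are ineligible.

Consider a gate that is not open, with tree arc $e_j$ of slope $\sigma\ge0$. An empty arc $e_k$ has $k>j$ and slope $\sigma-g_j+g_k<\sigma$, and its tail is ineligible if $\sigma>0$. The reversal of a full arc $e_k$ has $k<j$ and slope $-\sigma+g_j-g_k<0$.

In the open block, arcs within a side have slope zero, and arcs from the exit side to the entry side have slope at most zero. This proves the first two claims.

A pivot changes no slopes. When a flat block opens, its leaving arc has slope zero, and the computations above show that none of its residual arcs has positive slope. If the entering arc itself leaves, the tree is unchanged, and the only new residual arc has negative slope. In both cases the new state is regular. □

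The next lemma is the means by which we control the entering arc.

**Lemma 5** *In a regular state, suppose that the open block is not a gate and that all its nodes have the same height $y\equiv\lambda\pmod\delta$, where $0\le\lambda\le h<\delta$. Suppose that some candidate has a tail label at least $\lambda$, and let $\mu$ be the least such label. Unless the phase ends first, the entry side is raised by exactly $\delta+\mu-\lambda$ before the next pivot. The admissible arcs are then precisely the candidates with tail label $\mu$.*

**Proof:** After a total rise of $z$, every candidate has slope $z$. None is admissible while $z<\delta$, and the first relabel removes their tails from $N^*$. By (3), the least $z\ge\delta$ at which a tail with label $\nu$ is awake is $\delta+\nu-\lambda$ if $\nu\ge\lambda$, and $2\delta+\nu-\lambda$ otherwise. Since $h<\delta$, the smallest of these values is attained only by $\nu=\mu$. A relabel never passes a value at which an eligible node wakes, so the claim follows from Lemma 4. □

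We say that the method is *ready for lap* $j$ if it is starting a phase with $\delta=\delta_j$, in a regular state at time $\tau_j$, and the following hold:

1. The current half holds no token.
2. The arc $e_j$ has slope at most zero.
3. The exit of the open gate has height congruent to $\lambda_{j-1}$ modulo $\delta_j$.

Every scheduled pivot cycle has negative cost, so the method does not stop at the end of any of the phases considered below.

**Lemma 6** *Every execution follows the schedule through the primers and becomes ready for lap 1.*

**Proof:** Initially there are no tokens. By (4) and Lemma 4, the candidate of $P_1$ has slope $\epsilon=\Gamma_0$ and is the only admissible arc. It enters and becomes a token of slope $4\delta$.

We now have the following situation, with $q=1$. No relabel has yet occurred in the phase. The $q$ most recently used primers hold tokens of slope $4\delta$, which we call old, and there are no other tokens. All nodes of the open primer and of the later primers have one height, which is a multiple of $\delta$.

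Suppose that this situation holds with $q\le R$. Then $\delta=\Gamma_0/(4q)\ge\delta_0>h$. While an old token remains, the tail of the most recent old token has been ineligible at every relabel. It is thus in $N^*$, and the phase continues. By Lemma 5 with $\lambda=\mu=0$, each of the next $4q$ events raises the unused primers by $\delta$, takes $\delta$ from the old tokens, and creates a token of slope $\delta$. The last old token vanishes in the relabel that immediately precedes the last of these pivots.

The next block then opens with no candidate of positive slope. This is clear for a primer. For the gate $X$, it follows from (4) and $\Gamma_1<\Gamma_0$. So a relabel occurs. Every node that is now ineligible was eligible at the first relabel of the phase, and hence the phase ends. By Lemma 4, the next $\epsilon$ equals the present $\delta$. If primers remain, the situation recurs with $4q$ in place of $q$.

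The phases with $q=1,4,\dots,R$ use exactly the $w$ primers. The last has $\delta=\delta_0$, so the next has $\delta=\delta_1$. All tokens lie in the primers. The exit of $X$ is the entry of $P_w$, whose height is a multiple of $\delta_0$. Thus conditions 1–3 hold. □

**Lemma 7** *If the method is ready for lap $j\le K$, it performs all scheduled pivots of that lap in the present phase. If $j<K$, it then becomes ready for lap $j+1$.*

**Proof:** Write $\delta=\delta_j$. Call the tokens of the current half *new*, and the others *old*. We verify the scheduled pivots in order. We shall see that the slope of the scheduled candidate reaches $\delta$ in the gate and in each link, and stays below $2\delta$ in $Z$. Consequently, at each stage of the verification, the new tokens and the scheduled candidate have total slope at most
$$(6R+3)\delta<10R\delta-h\le\Gamma_j.$$
By (4), some old token survives. The exit of the gate of the current half lies behind all old tokens. It therefore stays ineligible, keeps its height, and remains in $N^*$. So the phase does not end during the lap.

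*The gate.* At first no arc is admissible, so a relabel occurs. It removes from $N^*$ all nodes of the current half except the exit side of its gate. It also removes the head port of the other gate.

Let $v$ be the tail of $e_j$. By condition 3 and the definition of $g_j$, the slope of $e_j$ is congruent to $y(v)-\lambda_j$ modulo $\delta$. By (3), $v$ is therefore awake when this slope reaches $\delta$. The other candidates have smaller slopes, so $e_j$ enters with slope exactly $\delta$. The nodes of the current half behind $e_j$ now have a common height congruent to $\lambda_j$.

*The links.* We maintain the property that the entry of the most recently used link or gate, and all unused links of the current half, have a common height congruent to $\lambda_j$. The next link is therefore flat when it opens. Its scheduled bundle has label $\lambda_j$, so Lemma 5 applies with $\lambda=\mu=\lambda_j$. The rise is exactly $\delta$, a candidate of the scheduled bundle enters, and the property is preserved. Events of $Z$ also preserve it, because the links of the first half are ineligible while $Z$ is open.

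*The oscillator.* Consider an event of $Z$ that starts a burst or belongs to a turn. If it is the first event of $Z$ in the lap, then $Z$ is flat by condition 1. Otherwise, two link events have occurred since $Z$ received its last token. That token had slope less than $2\delta$, and it was the nearest token for as long as it survived. The two rises of $\delta$ have removed it, so $Z$ is again flat.

The exit of $Z$ is the entry of the unused link $L_{6R}$, so the height of $Z$ is congruent to $\lambda_j$. All bundle labels in $Z$ exceed $\lambda_j$. By Lemma 5, the admissible arcs are the candidates of the first bundle that has any, and their slope is less than $2\delta$. By Lemma 3, this is the scheduled bundle.

In each of the first $M-1$ pivots of a burst, the entering arc itself leaves. The tree and the heights do not change, and the root moves to a node that was already eligible. Hence the eligible and awake nodes stay the same. The admissible arcs are precisely the remaining candidates of the same bundle, so the whole burst is performed as scheduled.

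*The end of the phase.* Let $j<K$. The last two events of the lap belong to links, so $Z$ is flat after them. There are exactly $6R+1$ new tokens, each of slope $\delta$. By condition 2 and (4), the old tokens have lost at least $(6R+1)\delta$ in total. If the other gate held a token, this token had slope at most $\epsilon=4\delta$ and was the first old token to be reduced. That gate is therefore flat when it opens at time $\tau_{j+1}$.

While the new tokens are intact, (2) and (4) show that $e_{j+1}$ has slope at most
$$\Gamma_{j+1}-(6R+1)\delta\le\tfrac52R\delta+h-(6R+1)\delta<0.$$
So the method relabels until the old tokens have vanished. At that point every node missed by the first relabel of the phase is eligible, and the next relabel ends the phase. By Lemma 4, the next $\epsilon$ is $\delta_j$, so the next $\delta$ is $\delta_{j+1}$.

Conditions 1 and 2 now hold for lap $j+1$. The exit of the open gate is joined through flat blocks to the entry of the last link used. Its height is thus congruent to $\lambda_j$ modulo $\delta_j$, and hence modulo $\delta_{j+1}$. This is condition 3. □

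By Lemmas 6 and 7, every execution performs $R$ bursts in each odd lap up to $K$, and so at least $KRM/2$ pivots. We now account for the size of the network.

- **Links:** There are $12R$ links, with $O(Rd)$ nodes and $O(Rdr)$ arcs in all.
- **Oscillator:** It has $O(\log(RK))$ nodes and $M+O(\log(RK))$ arcs.
- **Gates and primers:** They have $O(d+R)$ nodes and $O(K+d+R)$ arcs.
- **Costs:** They are integers of absolute value $O(4^KRh)$, where $h=O(d+\log(RK))$.

**Theorem 3** *Let $n$ be sufficiently large, $n\le m\le n^2$, and $C\ge n^2$. There is a network with at most $n$ nodes, at most $m$ arcs, and integer costs of absolute value at most $C$, together with a rooted starting tree, on which every execution performs $\Omega(nm\kappa/\ell)$ pivots. Here*

*(a) $\ell=1+\log\kappa/\log(2m/n)$, if parallel arcs are allowed;*

*(b) $\ell=\log\kappa$, if they are not.*

**Proof:** Let $\gamma>0$ be a small constant, and put
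$$M=\lfloor\gamma m\rfloor,\qquad K=\left\lfloor\min\{\gamma m,\ \tfrac13\log_4C\}\right\rfloor=\Theta(\kappa).$$
Take $r=2\lceil m/n\rceil$ for (a), and $r=2$ for (b). Let $d$ be the least integer with $r^d\ge K+2$, so that $d=O(\ell)$. Let $R$ be the largest power of four not exceeding $\gamma n/d$.

For small $\gamma$ and large $n$, the network has at most $n$ nodes and $m$ arcs. Its costs are $O(C^{1/3}n\log n)$, which is at most $C$. The number of pivots is at least $KRM/2=\Omega(nm\kappa/\ell)$. This proves (a).

For (b), we must remove the parallel arcs. For a bundle of $q$ arcs, replace each port by $\lceil\sqrt q\,\rceil$ copies, each with the same label and its own connector, and place the arcs between distinct pairs of copies. In a gate, use $\lceil\sqrt{K+2}\,\rceil$ copies of the head port, and as few copies of each tail port as are needed to avoid parallel arcs. This adds $O(\sqrt M+\sqrt K+d+R)=O(\sqrt\gamma\,n)$ nodes and connectors.

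Connectors always have slope zero. The copies of a port therefore have equal heights, and they are eligible and awake at the same moments. So the preceding proofs apply unchanged. □

## 7 The cost of the dynamic tree operations

The implementation in [1] updates flows with the dynamic trees of Sleator and Tarjan. In the self-adjusting version [8], the spanning tree is partitioned into node-disjoint *solid* paths, and the other tree edges are *dashed*. The usual way to perform a pivot is to reroot at one end of the entering arc and expose the other end. This makes the tree path between the two ends solid. Each change of a dashed edge to a solid edge takes at least one unit of time. We call an implementation with these properties *path-exposing*.

We use the bit-reversal sequence, familiar from Wilber's lower bounds for search trees [11], to make the pivots of our example expensive.

**Theorem 4** *Consider a path-exposing implementation that scans the arcs of each node in input order with a current-arc pointer. Under the hypotheses of Theorem 3(a), its worst-case running time is $\Omega(nm\kappa\log n/\ell)$.*

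**Proof:** Let $B$ be the largest power of two not exceeding $\min\{\gamma n,M/2\}$, so that $B=\Theta(n)$. Replace the head port of the innermost bundle of $Z$ by a complete binary tree of connectors with $B$ leaves, all of whose nodes carry the label of that port. For small $\gamma$ the size bounds still hold. As in the proof of Theorem 3(b), the schedule is unaffected.

List the arcs of this bundle at their common tail in the order $0,1,\dots,M-1$. Let arc $i$ end at the leaf reached from the top by reading the last $\log_2B$ bits of $i$, least significant first. In a burst that fills the bundle, all its empty arcs are admissible, so they enter in the listed order.

Consider the pivot on an arc $i\ge B$ and the node at depth $k<\log_2B$ on its path. The pivot on arc $i-2^k$ passed through this node and its other child. It made the edges to that child and to the node's parent solid, so the child edge needed by arc $i$ was then dashed. This edge must be made solid again by the time of the pivot on arc $i$.

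These changes are distinct for distinct pairs $(i,k)$. The burst therefore takes at least $(M-B)\log_2B=\Omega(M\log n)$ time. At least $KR/4$ bursts fill the bundle, which gives the bound. □

## 8 Conclusions and Summary

We have shown that the premultiplier method performs $O(nm\cdot\min\{\log(nC),m\})$ pivots. For $n\le m\le n^2$ and $C\ge n^2$, no rule for choosing among admissible arcs improves this worst-case bound by more than a factor of $O(\log\kappa)$. If parallel arcs are allowed and $m/n\ge\kappa^{\Omega(1)}$, the bound is tight. In that range the path-exposing, current-arc implementation takes $\Theta(nm\log n\cdot\min\{\log(nC),m\})$ time in the worst case.

Our lower bounds use a prescribed starting tree and the method's rule for waking nodes. They count pivots in which the entering arc moves from one bound to the other, as the upper bounds do. We have not closed the gap of $\log\kappa$ for very sparse networks or for networks without parallel arcs. It also remains open whether a different data structure can avoid the factor of $\log n$.
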